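# Randomized algorithms with bounded memory to solve parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strictly feasible linear matrix inequality in $d$ variables, with Lipschitz dependence on $n\ge2$ parameters in a hypercube, is to be solved exactly from independent parameter samples whose density is bounded away from zero. The bound of Oishi and Kimura (2001) on the expected number of samples has the form $MN$, where $M$ bounds the number of corrections and $N$ the waiting time for one of them. This paper shows that keeping the last $s$ violated samples and averaging the iterates reduces the bound to $O(N[\ln(M+2)+M/s])$. A correction rule based on exact centroids gives $O(N\ln(dn))$ with only $O(d\ln 2d)$ stored samples, however small the unknown feasibility margin is. An explicit ellipsoid rule gives the same order with $d^2$ stored samples when the margin is known. For uniform sampling, fixed $n$, $d\ge 2n+2$, and a small margin, this order cannot be improved even with unlimited memory.

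**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, expected achievement time, bounded memory, averaging.

## 1. Introduction

Analysis and design of uncertain or parameter-varying systems lead to a linear matrix inequality (LMI) that must hold for every value of a parameter. Polyak and Tempo (2000) proposed to examine one random parameter at a time and to correct the current point whenever it violates the sampled inequality. Oishi and Kimura (2001) studied the *achievement time* of this method, that is, the number of samples after which the output satisfies the LMI for all parameters. They showed that its expectation can be infinite, and that it becomes finite when the sampled inequalities are tightened. Their bound is a product $MN$ of the number of corrections and the waiting time for one correction. Here $N$ is of order $(H/a^*)^n$ at best, where $a^*$ is the feasibility margin, $H$ the Lipschitz constant in the parameter, and $n$ the parameter dimension.

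Later sequential algorithms reduce $M$ but keep the product. Ellipsoid and cutting-plane corrections make $M$ polynomial in the number $d$ of variables (Kanev, De Schutter, & Verhaegen, 2003; Oishi, 2007; Calafiore & Dabbene, 2007). The recent bound of Gladin, Popova, and Babinskii (2026) for a sampled subgradient method is again a product.

Methods for finitely many constraints can be applied to a grid of $N$ points. The algorithm of Clarkson (1995) and its streaming version (Assadi, Karpov, & Zhang, 2019) have bounds of order $d$ or more on the number of passes. The first-order method of Asi, Carmon, Jambulapati, Jin, and Sidford (2021) multiplies $N$ by a factor of order $(a^*)^{-2/3}$.

The scenario approach (Calafiore & Campi, 2005) solves all sampled LMIs at once. The results of Campi and Garatti (2008), Kanamori and Takeda (2012), and Mohajerin Esfahani, Sutter, and Lygeros (2015) then yield an exact solution from $O(dN)$ samples. Waiting until every grid cell has been sampled takes $O(N\ln N)$ samples. Both need memory that grows with $N$.

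This paper shows that, for $n\ge2$, a sequential algorithm can avoid both the product and the large memory.

- For any correction rule, a list of $s$ violated samples together with averaging replaces the factor $M$ by $O(\ln(M+2)+M/s)$ (Theorem 1).
- With a centroid rule, the expected achievement time is $O(N\ln(dn))$ and $O(d\ln2d)$ samples are stored. No knowledge of $a^*$ or $H$ is needed, but the corrections require exact geometric computations (Theorem 2).
- If the margin is known, explicit ellipsoid updates give the same order with $d^2$ stored samples (Theorem 3).
- Under uniform sampling, with $n$ fixed, $d\ge2n+2$, and $a^*/H$ small, the order $N\ln d$ is necessary whatever the memory. The order $Nd$ is necessary if each sample provides only one largest eigenvalue and one subgradient of it (Theorem 4).

The reason for the gain is as follows. A large violation at some parameter is visible on a large neighborhood and is soon detected. It cannot recur while the detecting sample stays on the list. The iterates may remain infeasible for a long time, but at different parameters, so that their average is a solution.

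Several ingredients are classical. Keeping violated constraints is the idea of Clarkson (1995), and averaging points that violate different constraints appears in Plotkin, Shmoys, and Tardos (1995). Centroid cuts are due to Levin (1965) and Newman (1965). The ellipsoid rule uses the shallow-cut rounding technique described by Grötschel, Lovász, and Schrijver (1988). The first lower bound is a coupon-collector argument, included to calibrate the upper bounds.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\overline\lambda$ for the largest eigenvalue, and $[x]^+$ for $\max\{x,0\}$. The letter $C$ denotes absolute constants, whose values may differ between occurrences.

## 2. Basic algorithm

We begin with the problem.

**Problem.** Let $P=[-1,1]^n$ with $n\ge2$, and let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior. Let the symmetric matrix $V(q,p)$ be affine in $q$, with coefficients Lipschitz in $p$. Find $q\in Q$ such that $V(q,p)\le O$ for all $p\in P$. □

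Put $f(q,p):=\overline\lambda[V(q,p)]$ and $F(q):=\max_{p\in P}f(q,p)$. Both are convex in $q$. Let $q^*$ minimize $F$ on $Q$. We assume throughout that the *margin* $a^*:=-F(q^*)$ is positive, and that the samples $p^0,p^1,\ldots$ are independent with a common density bounded below by $\mu>0$.

Let $H>0$ satisfy
$$|f(q,p)-f(q,p')|\le H\|p-p'\|_\infty\qquad(q\in Q,\ p,p'\in P).$$
One may take $H=\sqrt nG$ with the constant $G$ of Oishi and Kimura. If $u$ is a unit eigenvector for $f(q,p)$, the vector $\xi(q,p)$ with elements $u^{\mathrm T}(\partial V/\partial q_i)u$ is a subgradient of $f(\cdot,p)$. Let $L$ bound the norm of all such vectors, let $R$ be the diameter of $Q$, and let $\Pi$ be the projection onto $Q$.

For $v>0$, partition $P$ into $\lceil2H/v\rceil^n$ cubes of equal size, called *$v$-cells*. On each of them $f(q,\cdot)$ varies by at most $v$. Each has probability at least $1/N(v)$, where
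$$N(v):=\frac1\mu\Big(\frac Hv+\frac12\Big)^n .$$
Clearly $N(v/\theta)\le\theta^nN(v)$ for $\theta\ge1$. For $v\le4H$ we have $N(v)\le9\mu^{-1}(H/v)^2(H/v+1/2)^{n-2}$. Bounding and integrating this expression gives
$$N(v)\le9\Big(\frac uv\Big)^2N(u),\qquad \int_u^{4H}N(x)\,\mathrm dx\le\frac{9uN(u)}{n-1}\qquad(0<u\le v\le4H).\tag{1}$$

A *correction rule* maintains a *level* $a>0$ and a finite set of *candidates* in $Q$. A candidate $z$ *violates* $p$ if $f(z,p)>-a$. Given such a pair, the rule makes a *correction*, which updates the candidates and may lower the level. The algorithm takes a rule and a list size $1\le s\le\infty$.

**Algorithm.**

0. Put $k:=0$, and let the list $\Lambda$ consist of the center of $P$.
1. While some candidate $z$ violates some $p\in\Lambda$, make a correction with $(z,p)$.
2. Choose $z^k$ uniformly among the candidates. Output the running average $q^k:=(z^0+\cdots+z^k)/(k+1)$.
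3. Sample $p^k$. If $z^k$ violates $p^k$, make a correction with $(z^k,p^k)$, append $p^k$ to $\Lambda$, and delete the oldest element if $\Lambda$ now has more than $s$ elements.
4. Put $k:=k+1$. Go to Step 1 if Step 3 made a correction, and to Step 2 otherwise. □

The *achievement time* $k_{\mathrm A}$ is the least $k_1$ such that $F(q^k)\le0$ for all $k\ge k_1$. It counts samples, each of which costs one evaluation of $f$. The work in Step 1 is counted separately.

By the level of an iteration we mean the level in its Step 2. Since $\Lambda$ is never empty, every candidate in Step 2 satisfies
$$F(z)\le-a+2H.\tag{2}$$

## 3. Trade-off between memory and the expected achievement time

The first result applies to any rule with a bounded number of corrections.

**Theorem 1.** *Under the assumptions of Section 2, suppose that the rule makes at most $M$ corrections and that its level never falls below $a>0$. Then*
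$$\mathrm E(k_{\mathrm A})\le72N(a)\Big[\ln(M+2)+\frac Ms\Big].$$
*For $0<\delta<1$, the probability that $k_{\mathrm A}$ exceeds this bound by more than $72N(a)\ln(1/\delta)$ is at most $\delta$. Step 1 makes at most $M+1$ passes through the list in total.*

For a set $T$ of iterations, define the accumulated excess
$$S_a(T):=\sup_{p\in P}\sum_{k\in T}\Big[f(z^k,p)+\frac an\Big]^+ .$$
The theorem rests on the next lemma, whose proof is in Appendix A.

**Lemma 1.** *Let $T$ be a random set of consecutive iterations such that the event $k\in T$ is decided before $p^k$ is sampled. Let $a>0$ and $M$ be constants. Suppose that every iteration in $T$ has level at least $a$, and that at most $M$ of them make a correction in Step 3. Then*
$$\mathrm E\exp\Big(\frac{nS_a(T)}{72aN(a)}\Big)\le(M+2)\,2^{M/s}.$$

*Proof of Theorem 1.* Let $\mathbb N$ be the set of all iterations. Convexity gives $F(q^k)\le-a/n+S_a(\mathbb N)/(k+1)$, and therefore
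$$k_{\mathrm A}\le nS_a(\mathbb N)/a.\tag{3}$$
The first two claims follow from Lemma 1 by the inequalities of Jensen and Markov.

Each pass in Step 1 either ends in a correction or finishes that step. Step 1 is entered once at the start and once after each correction in Step 3. This proves the last claim. □

The improved algorithm of Oishi and Kimura is a rule with one candidate. In their notation, it makes at most $\ell_1$ corrections and its level is at least $a^{\ell_1}$. Their proof gives essentially $\ell_1N(a^{\ell_1})$. With $s\ge\ell_1$, Theorem 1 replaces the factor $\ell_1$ by $O(\ln(\ell_1+2))$.

Their level $a^{\ell_1}$ can be far below $a^*$, which is costly in $N$. We therefore lower the level only when it has proved too high. Put $\rho:=1+1/n$ and, for any fixed $z\in Q$,
$$a^0:=R\|\xi(z,0)\|-f(z,0).$$
The subgradient inequality gives $a^0\ge-f(q^*,0)\ge a^*$. The next rule combines the step of Polyak (1969) with a level test in the spirit of Goffin and Kiwiel (1999).

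**Subgradient rule.** There is one candidate $z$. Initially $a=a^0$ and $\sigma=0$. In a correction with $(z,p)$, put $\xi:=\xi(z,p)$ and $\eta:=[f(z,p)+\rho a]/\|\xi\|$, with $\eta=\infty$ if $\xi=0$. If $\sigma+\eta^2\le R^2$, put $z:=\Pi[z-\eta\xi/\|\xi\|]$ and $\sigma:=\sigma+\eta^2$. Otherwise put $a:=a/\rho$ and $\sigma:=0$. □

**Corollary 1.** *With the subgradient rule, $\mathrm E(k_{\mathrm A})\le72\mathrm e^2N(a^*)[\ln(M+2)+M/s]$, where*
$$M=(n+1)\Big[6\Big(\frac{nLR}{a^*}\Big)^2+1+\ln\frac{a^0}{a^*}\Big].$$

The proof is in Appendix B. This bound does not depend on $d$.

## 4. Improved correction rules

In Corollary 1, both the factor $\ln(M+2)$ and the list size needed to attain it grow as the margin decreases. This section removes both dependences by spreading the candidates over a set of positive volume. Once they are all nearly feasible, few corrections can remain.

We use three known facts.

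**(F1)** A closed half-space containing the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume (Grünbaum, 1960).

**(F2)** There is an absolute constant $c_0\ge2$ with the following property. If finitely many compact convex sets in $\mathbb R^d$ have an intersection of volume $\omega>0$, then some $2d$ or fewer of them have an intersection of volume at most $(c_0d)^{2d}\omega$ (Naszódi, 2016).

**(F3)** Let $K=\{c+Bu:\|u\|\le1\}$ be an ellipsoid and let $\xi\ne0$. The smallest ellipsoid containing $\{q\in K:\xi^{\mathrm T}(q-c)\le\|B^{\mathrm T}\xi\|/(2d)\}$ is given by an explicit rank-one update (Bland, Goldfarb, & Todd, 1981). The ratio of its volume to that of $K$ is
$$\frac{d+1/2}{d+1}\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\le\mathrm e^{-1/(16d)},$$
where the left-hand side is read as $3/4$ for $d=1$. We call this update a *cut* with $\xi$.

Put $\ell:=\lceil32d\ln(c_0d)\rceil$. Ties below are broken in any fixed measurable way.

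**Centroid rule.** The state consists of the level $a$ and a finite set $\Gamma\subset P$. Initially $a=a^0$ and $\Gamma=\emptyset$. Let
$$K:=\{q\in Q:f(q,p)\le-a\ \text{ for all }p\in\Gamma\}.$$
Let $c$ be the centroid of $K$, and let $x_0,\ldots,x_d$ be the vertices of a simplex of largest volume in $K$. The candidates are the points $(dc+x_i)/(d+1)$. A correction with $(z,p)$ has three steps.

1. Add $p$ to $\Gamma$.
2. If no $q\in Q$ satisfies $f(q,p')\le-\rho a$ for all $p'\in\Gamma$, put $a:=a/\rho$ and $\Gamma:=\emptyset$.
3. If $|\Gamma|=2d+\ell$, keep only $2d$ elements, chosen to minimize the volume of $K$. □

The test in the second step ensures that $K$ always has positive volume.

**Ellipsoid rule.** The level is a given number $0<a\le a^*/\rho$. The state is an ellipsoid $K=\{c+Bu:\|u\|\le1\}$, initially a ball containing $Q$. The candidates are the points $c\pm b_i/(2d)$, where $b_1,\ldots,b_d$ are the columns of $B$. A correction with $(z,p)$ makes a cut with $\xi(z,p)$. At the start and at the end of each correction, as long as some candidate $z$ lies outside $Q$, a further cut is made with $z-\Pi z$. □

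Let $D:=d$ for the centroid rule and $D:=d^2$ for the ellipsoid rule. The following common property is proved in Appendix C.

**Lemma 2.** *There is an absolute constant $c_1$ such that the following holds for both rules. Suppose that, at some moment between corrections, the level is $a$ and all candidates satisfy $F(z)\le-a+v$ with $v\ge0$. Then the number of later corrections started at level $a$ is at most*
$$m(v):=c_1D\ln\big[2d(1+nv/a)\big].$$

Lemmas 1 and 2 yield the main results.

**Theorem 2.** *Under the assumptions of Section 2, the algorithm with the centroid rule and $s=d$ satisfies*
$$\mathrm E(k_{\mathrm A})\le\frac C\mu\Big(\frac H{a^*}+\frac12\Big)^n\ln(dn).$$
*It uses none of $a^*$, $H$, $L$, and $\mu$. Its state between iterations consists of at most $3d+\ell=O(d\ln2d)$ points of $P$, the vector $q^k$, and the numbers $a$ and $k$.*

**Theorem 3.** *Under the assumptions of Section 2, the algorithm with the ellipsoid rule, a given level $0<a\le a^*/\rho$, and $s=d^2$ satisfies*
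$$\mathrm E(k_{\mathrm A})\le CN(a)\ln(dn).$$
*Step 1 evaluates $f$ at most $Cd^5\ln[2d(1+nLR/a)]$ times in total. For $a=a^*/\rho$, one has $N(a)\le\mathrm eN(a^*)$.*

For comparison, the bound in Theorem 3 of Oishi and Kimura is at least of order $(R/r^*)^2\mu^{-1}(\sqrt nG/a^*)^n$ for every tuning, where $r^*$ is the radius of a ball of solutions. The factor $(R/r^*)^2$ is now replaced by $\ln(dn)$.

**Remark.** Theorem 2 bounds the number of samples and the size of the state, of which the candidates are a function. It does not bound the work of computing centroids, largest simplices, and volumes. Theorem 3 and Corollary 1 need only eigenvectors, projections, and elementary updates. □

*Proof of Theorems 2 and 3.* Fix a possible level $a$, and let $T_a$ be the set of iterations with that level. We first show that
$$\mathrm E\,S_a(T_a)\le C\,\frac{aN(a)}n\ln(dn).\tag{4}$$

For $k\in T_a$, put $w^k:=a+\max_zF(z)$, where $z$ runs over the candidates in Step 2. By (2), $w^k\le2H$. Let $\underline w^k$ be the minimum of $w^i$ over $i\in T_a$ with $i\le k$. With $v_j:=2^jnd^3a$, split $T_a$ into
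$$T':=\{k\in T_a:\underline w^k\le v_0\},\qquad T^j:=\{k\in T_a:v_j<\underline w^k\le v_{j+1}\}\quad(j\ge0).$$
Each of these sets consists of consecutive iterations, and membership is decided before $z^k$ and $p^k$ are drawn. By Lemma 2, Step 3 makes at most $m(v_0)$ corrections in $T'$ and at most $m(v_{j+1})$ in $T^j$. Since $dn\ge2$,
$$m(v_j)\le C(j+1)D\ln(dn).$$

Apply Lemma 1 to $T'$ with $M=m(v_0)$ and $s=D$. Then $\ln(M+2)+M/s\le C\ln(dn)$. Hence $\mathrm E\,S_a(T')$ is bounded as in (4).

Next let $k\in T^j$. There are at most $2d$ candidates, so $F(z^k)=-a+w^k$ with probability at least $1/(2d)$. In that case $z^k$ violates every interior point of the $w^k$-cell containing a maximizer of $f(z^k,\cdot)$. By (1), the conditional probability of a correction in Step 3 is therefore at least
$$\frac1{2dN(w^k)}\ge\frac{(w^k)^2}{18da^2N(a)}\ge\frac{v_jw^k}{18da^2N(a)}.$$
The expected sum of these conditional probabilities over $T^j$ is at most $m(v_{j+1})$. Since $[f(z^k,p)+a/n]^+\le w^k$ and $D\le d^2$, we obtain
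$$\mathrm E\,S_a(T^j)\le\mathrm E\sum_{k\in T^j}w^k\le\frac{18da^2N(a)\,m(v_{j+1})}{v_j}\le C\,\frac{j+2}{2^j}\,\frac{aN(a)}n\ln(dn).$$
Summing over $j$ and adding the contribution of $T'$ proves (4).

The ellipsoid rule has only one level, so (3) and (4) give its bound on $\mathrm E(k_{\mathrm A})$. Every $z\in Q$ satisfies $F(z)\le-a+LR$, so there are at most $m(LR)$ corrections. Step 1 thus makes at most $m(LR)+1$ passes, each with at most $2d^3$ evaluations. This proves Theorem 3.

For the centroid rule, $q^*$ passes the test whenever $\rho a\le a^*$. All levels therefore have the form $a^0\rho^{-i}$ and exceed $\underline a:=a^*/\rho^2$. By (2), $S_a(T_a)=0$ if $a\ge4H$. For each remaining level,
$$\frac{aN(a)}{n+1}\le\int_{a/\rho}^aN(v)\,\mathrm dv.$$
These intervals do not overlap and lie in $[\underline a/\rho,4H]$. By (1), the sum of $aN(a)$ over these levels is at most $27\mathrm e\,\underline aN(\underline a)$.

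Finally, $S_{\underline a}(\mathbb N)\le\sum_aS_a(T_a)$. Using (3) with $\underline a$, and then (4), we get
$$\mathrm E(k_{\mathrm A})\le CN(\underline a)\ln(dn)\le C\mathrm e^2N(a^*)\ln(dn).$$
The claim on the state follows from $|\Lambda|\le d$ and $|\Gamma|\le2d+\ell$. □

## 5. Lower bounds on the expected achievement time

A *sampling algorithm* is a possibly randomized algorithm whose output $q^k$ depends on $V$ only through $V(\cdot,p^0),\ldots,V(\cdot,p^{k-1})$. Its memory and computation are unlimited. It is *single-use* if it obtains from each $p^k$ only $f(z,p^k)$ and one subgradient $\xi(z,p^k)$, at one point $z\in Q$ of its choice. For diagonal $V$, this subgradient is taken from the first largest diagonal element.

**Theorem 4.** *Let $n\ge2$ and $H\ge4a^*>0$, and let the samples be uniform on $P$.*

*(a) Let $J$ be a positive integer with $J\le(H/4a^*)^n$, and let $d\ge(2n+2)J$. For every sampling algorithm there is a problem in $d$ variables, with margin $a^*$ and Lipschitz constant at most $H$, such that*
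$$\mathrm E(k_{\mathrm A})\ge\frac1{90}\Big(\frac H{a^*}\Big)^n\ln(2J).$$
*If $J\le2^n$ is assumed instead of $J\le(H/4a^*)^n$, the bound holds with $(2H/a^*)^n$ in place of $(H/a^*)^n$.*

*(b) For every $d$ and every single-use algorithm there is such a problem with*
$$\mathrm E(k_{\mathrm A})\ge\frac d{120}\Big(\frac H{a^*}\Big)^n .$$

For uniform samples, $N(a^*)=(2H/a^*+1)^n$. Take $J=\lfloor d/(2n+2)\rfloor$. In the range of part (a), Theorem 2 is then optimal up to a factor depending only on $n$. The factor is an absolute constant if $n\le J\le2^n$ and $H\ge na^*$. Part (b) shows that methods based on eigenvector subgradients must reuse samples to reach this order. It does not cover the Frobenius-norm subgradient used by Oishi and Kimura.

*Proof of Theorem 4.* Put $h:=(1+2/n)a^*/H\le1/2$, so that $h^n\le\mathrm e^2(a^*/H)^n$. Choose a smooth function $\beta$ on $\mathbb R^n$ that is $H$-Lipschitz for $\|\cdot\|_\infty$, vanishes for $\|x\|_\infty\ge h$, and satisfies
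$$0\le\beta\le\beta(0)=(1+1/n)a^*.$$
Since $\beta(0)<Hh$, it can be obtained by mollifying a truncated tent function. In both parts we choose the problem at random and use $\mathrm E(k_{\mathrm A})\ge\sum_k\mathrm{Prob}\{q^k\text{ is not a solution}\}$.

(a) Since $\lfloor1/h\rfloor\ge H/4a^*$, there are $J$ disjoint open cubes of edge $2h$ in $P$. Let $y_1,\ldots,y_J$ be their centers. Each cube has probability $\pi=h^n$. If $J\le2^n$, we may instead center them at vertices of $P$, and then $\pi=(h/2)^n$.

Let $Q$ be the product of $J$ simplices $\{x\in\mathbb R^{2n+2}:x\ge0,\ \sum_jx_j\le1\}$ and of unit intervals for any remaining variables. Draw $\sigma_1,\ldots,\sigma_J$ independently and uniformly from $\{1,\ldots,2n+2\}$, and put
$$V(q,p):=-a^*+\sum_{i=1}^J\beta(p-y_i)(1-q_{i,\sigma_i}).$$
The margin is $a^*$. The Lipschitz constant is at most $H$, because the sum equals the largest of its terms.

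A solution must have $q_{i,\sigma_i}\ge1/(n+1)$ for every $i$, and at most half of the coordinates in a block can be that large. If the $i$-th cube has not been sampled, $\sigma_i$ is still uniform given all observations. Then $q^k$ fails with conditional probability at least $1/2$.

Let $U$ be the number of cubes missed by $k$ samples. For $k\le\ln(2J)/(2\pi)$, we have $\mathrm EU=J(1-\pi)^k\ge1/2$. Moreover,
$$\mathrm E[U(U-1)]=J(J-1)(1-2\pi)^k\le(\mathrm EU)^2.$$
Hence $\mathrm{Prob}\{U\ge1\}\ge(\mathrm EU)^2/\mathrm E(U^2)\ge1/3$. It follows that $\mathrm E(k_{\mathrm A})\ge\ln(2J)/(12\pi)$, which proves (a).

(b) Let $Q=[-1,1]^d$, let $y$ be a vertex of $P$, and draw independent uniform signs $\sigma_1,\ldots,\sigma_d$. Let $V(q,p)$ be diagonal with elements
$$-a^*+\beta\big((p-y)/2\big)(1+\sigma_iq_i).$$
The margin is $a^*$ and the Lipschitz constant is at most $H$. A solution must have $\sigma_iq_i<0$ for all $i$.

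A sample gives information on the signs only if $\beta((p-y)/2)>0$, which has probability at most $h^n$. In that case, reveal the signs in decreasing order of $|z_i|$, breaking ties by index, until $\sigma_iz_i\ge0$ occurs or no sign is left. The revealed signs determine the answer to the query. Each new sign ends the scan with probability at least $1/2$, so at most two new signs are revealed on average.

For $k\le d/(4h^n)$, the expected number of revealed signs is at most $d/2$. With probability at least $1/2$ some sign is therefore still hidden and uniform. Thus $q^k$ fails with probability at least $1/4$, and $\mathrm E(k_{\mathrm A})\ge d/(16h^n)$. □

## 6. Conclusion

For $n\ge2$, a short list of violated samples and averaging remove the product form from the expected achievement time. The resulting order $N\ln(dn)$ is attained with a number of stored samples that depends only on $d$. The exponential dependence on $n$ remains, as Theorem 4 shows it must.

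Some questions are open. For $n=1$, the integral in (1) acquires a logarithm, and our argument does not give the optimal order. We do not know whether the term $M/s$ in Theorem 1 is necessary for intermediate list sizes. It would also be useful to combine the small state of the centroid rule with the explicit updates of the ellipsoid rule. Finally, the constants have not been optimized, and the algorithms have not been tested numerically.

## A. Proof of Lemma 1

Fix $v>0$. Call a $v$-cell $A$ *exposed* at iteration $k$ if $k\in T$ and $f(z^k,p)>-a$ for all $p\in A$. Call it *hit* if, in addition, $p^k\in A$. Let $X_A$ and $Z_A$ count its exposures and hits during the first $t$ iterations.

The level in $T$ is at least $a$, so every hit causes a correction in Step 3. Hence $\sum_AZ_A\le M$. For the same reason, Step 1 ensures that an exposed cell contains no element of $\Lambda$. A sample that hits $A$ stays in $\Lambda$ until $s$ further samples have been appended. Between two hits of $A$ there are thus at least $s$ corrections in Step 3, all within $T$. Therefore
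$$Z_A\le1+M/s.$$

Let $\pi_A\ge1/N(v)$ be the probability of $A$, and put
$$Y_A:=2^{-Z_A}(1-\pi_A/2)^{-X_A}.$$
Exposure is decided before $p^k$ is sampled. Hence $Y_A$ is a martingale in $t$, and $\mathrm EY_A=1$. Since $Y_A\ge2^{-Z_A}\ge1-Z_A/2$, every term of the sum in
$$\max_AY_A\le1+\sum_A\big(Y_A-1+Z_A/2\big)$$
is nonnegative, which justifies this inequality. Its right-hand side has expectation at most $1+M/2$. We also have $\exp[X_A/(2N(v))]\le2^{Z_A}Y_A$.

Let $X(v)$ be the largest number of exposures of a $v$-cell over all time. Letting $t\to\infty$, monotone convergence gives
$$\mathrm E\exp\frac{X(v)}{2N(v)}\le2^{1+M/s}\Big(1+\frac M2\Big)=(M+2)2^{M/s}.\tag{5}$$

If $k\in T$ and $f(z^k,p)+a>v$, the $v$-cell containing $p$ is exposed. Thus, for each $p$, this happens at most $X(v)$ times. By (2) it never happens for $v\ge2H$.

Put $u:=(1-1/n)a$. If $u\ge2H$, then $S_a(T)=0$ and the claim holds. Otherwise,
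$$S_a(T)=\sup_p\sum_{k\in T}\int_u^{2H}\mathbf 1\{f(z^k,p)+a>v\}\,\mathrm dv\le\int_u^{2H}X(v)\,\mathrm dv .$$
By (1) and $N(u)\le4N(a)$,
$$W:=\int_u^{2H}2N(v)\,\mathrm dv\le\frac{72aN(a)}n .$$
The ratio $S_a(T)/W$ is at most the mean of $X(v)/(2N(v))$ under the probability density $2N(v)/W$ on $[u,2H]$. Jensen's inequality and (5) complete the proof. □

## B. Proof of Corollary 1

Suppose that the current level satisfies $\rho a\le a^*$. In a correction,
$$\xi^{\mathrm T}(z-q^*)\ge f(z,p)-f(q^*,p)\ge f(z,p)+\rho a>0.$$
Hence $\xi\ne0$ and
$$\big\|z-\eta\xi/\|\xi\|-q^*\big\|^2\le\|z-q^*\|^2-\eta^2.$$
Projection does not increase the distance to $q^*$. By induction, $\sigma+\|z-q^*\|^2\le R^2$ throughout this level, and so $\sigma+\eta^2\le R^2$. Such a level is never lowered. All levels therefore exceed $\underline a:=a^*/\rho^2$.

A move at level $a$ has $\eta\ge a/(nL)$, so there are at most $(nLR/a)^2$ moves at that level. Since $1-\rho^{-2}\ge1/(n+1)$, the total over all levels is at most $(n+1)(nLR/\underline a)^2$. The level is lowered at most $(n+1)\ln(a^0/\underline a)$ times. As $\rho^4\le6$ and $\rho^2\le\mathrm e$, the number of corrections is at most the stated $M$. Now apply Theorem 1 with $N(\underline a)\le\mathrm e^2N(a^*)$. □

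## C. Proof of Lemma 2

We first note that the ellipsoid always contains $\{q\in Q:F(q)\le-a\}$. Indeed, for either kind of cut at a candidate $z$, each point $q$ of this set satisfies $\xi^{\mathrm T}(q-z)\le0$, while $\xi^{\mathrm T}(z-c)\le\|B^{\mathrm T}\xi\|/(2d)$. This set has positive volume, so (F3) shows that only finitely many cuts are made.

For either rule, let $K_0$ be the set $K$ at the moment considered, and let $\Delta\subset Q$ be the convex hull of the candidates. We claim that
$$\operatorname{vol}\Delta\ge(2d^2)^{-d}\operatorname{vol}K_0.$$
For the ellipsoid rule, $\Delta$ contains a copy of $K_0$ scaled by $1/(2d^{3/2})$. For the centroid rule, $\Delta$ is a copy of the largest simplex scaled by $1/(d+1)$. By maximality, every point of $K_0$ has barycentric coordinates at most one with respect to that simplex. Hence $K_0$ lies in a copy of it scaled by $-d$. The claim follows in both cases.

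By convexity, $F\le-a+v$ on $\Delta$. Put $\lambda:=1/(1+nv/a)$. If $\widehat q\in Q$ and $f(\widehat q,p)\le-\rho a$, then on the set $(1-\lambda)\widehat q+\lambda\Delta\subset Q$ we have
$$f(\cdot,p)\le-(1-\lambda)\rho a+\lambda(v-a)=-a.$$
As long as the level is $a$, the current $K$ contains such a set. For the ellipsoid rule, take $\widehat q=q^*$. For the centroid rule, take a point that passed the latest test, or any point of $Q$ if $\Gamma$ is empty. Consequently,
$$\operatorname{vol}K\ge\big[2d^2(1+nv/a)\big]^{-d}\operatorname{vol}K_0.\tag{6}$$

For the ellipsoid rule, (F3) and (6) allow at most $16d^2\ln[2d^2(1+nv/a)]$ further cuts. This proves the lemma in that case.

For the centroid rule, consider a correction with $(z,p)$ that keeps the level, where $z=(dc+x_i)/(d+1)$. Then $\xi=\xi(z,p)$ is nonzero, since otherwise the test would fail. Adding $p$ removes from $K$ all points with $\xi^{\mathrm T}(q-z)\ge0$.

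The map $q\mapsto(dq+x_i)/(d+1)$ sends $\{q\in K:\xi^{\mathrm T}(q-c)\ge0\}$ into the removed part. By (F1), the removed fraction of the volume is at least $\mathrm e^{-1}[d/(d+1)]^d\ge\mathrm e^{-2}$. Adding $p$ thus multiplies the volume by at most $\mathrm e^{-1/8}$.

Apply (F2) to the sets $\{q\in Q:f(q,p)\le-a\}$, $p\in\Gamma$. It shows that a reduction of $\Gamma$ to $2d$ elements multiplies the volume by at most $(c_0d)^{2d}\le\mathrm e^{\ell/16}$. Among $j$ consecutive corrections that keep the level, there are at most $1+j/\ell$ such reductions. After these corrections,
$$\operatorname{vol}K\le\mathrm e^{(\ell-j)/16}\operatorname{vol}K_0.$$
Comparison with (6) gives $j\le\ell+16d\ln[2d^2(1+nv/a)]$. One more correction may lower the level. The total is at most $m(v)$ for a suitable absolute constant $c_1$. □
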